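# The Mehrotra corrector can lock a wide-neighborhood interior-point algorithm into short steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the Mehrotra-type predictor-corrector algorithm of Pirhaji, Zangiabadi, and Mansouri for semidefinite optimization takes the long steps that its wide neighborhood is meant to allow. We fix the neighborhood parameters and use the longest-step rule of the algorithm. On a Gaussian linear program with $n$ variables and a proportional number of constraints, started on the central path, the algorithm needs at least $\sqrt n/(\log n)^{O(1)}$ iterations to halve the duality gap, with high probability. Its worst-case bound is therefore attained on typical instances, up to logarithmic factors. If its step is capped at an inverse power of $\log n$, then $(\log n)^{O(1)}$ iterations suffice for the same task. For each large odd $n$ we also give one semidefinite problem, with a starting point on the boundary of the neighborhood, on which the iteration count is $\Theta(\sqrt n\log\varepsilon^{-1})$ for all $\varepsilon\le\frac12$. The results hold for the Nesterov–Todd and the Helmberg–Kojima–Monteiro directions.

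**Key words:** Semidefinite optimization, Mehrotra-type predictor-corrector algorithm, wide neighborhood, average-case lower bound

## 1. Introduction

Interior-point methods (IPMs) for linear optimization (LO) and semidefinite optimization (SDO) keep their iterates in a neighborhood of the central path. Wide neighborhoods and the corrector of Mehrotra [16] are both used in order to lengthen the steps. The worst-case step size of order $1/\sqrt n$ is usually regarded as a pessimistic guarantee.

Ai and Zhang [2] obtained this guarantee in a wide neighborhood by treating the positive and negative parts of the complementarity residual separately. Li and Terlaky [13] carried the method over to SDO, and second-order correctors were added in [14, 15]. Pirhaji et al. [19] multiply the positive part by $\sqrt n$, apply a Mehrotra corrector to the resulting direction, and take the longest admissible step along an ellipse. They prove the bound $O(\sqrt n\log\varepsilon^{-1})$ for the Nesterov–Todd (NT) direction and $O(n\log\varepsilon^{-1})$ for the Helmberg–Kojima–Monteiro (HKM) directions. For recent work on elliptic arcs in SDO, see [23].

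The known lower bounds for IPMs come from specially designed problems. Todd and Ye [22] showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Stronger bounds follow from the winding central paths of Deza et al. [7] and Allamigeon et al. [3]. Dunagan et al. [8, Section 1.7] observed that the problems of [22] are very ill-conditioned, and asked whether such a bound can hold for a well-conditioned program. Cartis [5] and Salahi et al. [20] gave examples in which Mehrotra-type correctors cause failure or very small steps.

For random problems the known results are upper bounds [4, 8, 24], mostly in the models of Todd [21]. The heuristic one-step analysis of Mizuno et al. [17] predicts that a wide-neighborhood method halves the gap in $O(\log n)$ iterations. Adler and Megiddo [1] proved matching average-case upper and lower bounds for a simplex method. We know of no polynomial lower bound on Gaussian programs for an IPM with adaptive step sizes.

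Our goal is to decide whether the algorithm of [19] takes long steps on a typical problem. It does not. For fixed neighborhood parameters and large $n$, we prove the following.

- On Todd's Gaussian LO problem with proportional dimensions, started on the central path, the algorithm needs at least $\sqrt n/(\log n)^{O(1)}$ iterations to halve the gap, with high probability (Theorem 4.9). This matches the upper bound of [19] up to logarithms. It also answers the question of [8] for this algorithm, though not for the class studied in [22].
- On one explicit SDO problem of odd order $n$, started on the boundary of the neighborhood, it needs exactly $\lceil\kappa_n\sqrt n\log\varepsilon^{-1}\rceil$ iterations, where $\kappa_n$ has an explicit positive limit (Theorem 4.8).

The cause is an interaction between the weight, the corrector, and the step rule. A longest step ends on the boundary of the neighborhood, so some complementarity product is too small. The weight $\sqrt n$ then moves that product very quickly. In the simplest case its two factors are multiplied by
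$$\psi(t)=1+\frac t2-\frac{t^2}8,$$
the Taylor polynomial of $\sqrt{1+t}$, where $t$ is of the order of $\sqrt n$ times the step size. Since $\psi(4)=1$, the corrector brings the product back to where it started. The step ends there, and the next iteration meets the same obstacle.

Two comparisons show that the problems themselves are easy. On the SDO problem, removing either the weight or the corrector gives steps of constant size (Proposition 4.11). On the Gaussian problem, shortening the steps gives a polylogarithmic count for any fixed gap reduction (Proposition 4.12).

The main difficulty is that the iterates depend on the random data. We handle it by the leave-one-out method, in the form used for regression by El Karoui et al. [9], together with the fact, going back to Kashin [11], that a random subspace and its complement contain no nearly sparse vectors.

Section 2 introduces the two families of problems, and Section 3 recalls the algorithm. Section 4.1 contains the probabilistic tools, Section 4.2 bounds the step sizes, and Section 4.3 proves the iteration bounds. Section 5 concludes.

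We use the following notation. The all-ones vector is $e$, and $e_j$ is the $j$th unit vector. Products and quotients of vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The positive and negative parts of a vector or symmetric matrix $R$ are $R^+$ and $R^-$, so $R=R^++R^-$. The columns of $A$ are $a_j$. The matrix $A_T$ consists of the columns indexed by $T$, and $A_{-j}$ is $A$ without column $j$.

We write $\ell=\log n$ and always take $n$ large. Positive constants $c,C$ and those in $O(\cdot)$ may depend on the fixed parameters $\theta,\tau,\beta,\gamma$ introduced below. Exponents written as $O(1)$ are absolute. An event holds *with high probability* (w.h.p.) if it fails with probability at most $\exp(-c\ell^2)$. Polynomially many such events hold simultaneously w.h.p.

## 2. Semidefinite optimization and the test problems

We consider the primal-dual pair
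$$\min\{\langle C_0,X\rangle:\ \langle A_i,X\rangle=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C_0,\ S\succeq0\Big\},\tag{1}$$
with linearly independent symmetric $n\times n$ matrices $A_i$. We suppress $y$, denote the set of strictly feasible pairs $(X,S)$ by $\mathcal F^0$, and put $\mu=\mathbf{Tr}(XS)/n$.

Let $H_P(M)$ be the symmetric part of $PMP^{-1}$. The HKM directions [10] use $P=S^{1/2}$ or $P=X^{-1/2}$. The NT direction uses the matrix $P\succ0$ with $P^2XP^2=S$. For these choices the Newton systems have unique solutions [18].

**The Gaussian problem.** Fix $\theta\in(0,\frac12)$ and let $\theta n\le m\le(1-\theta)n$. Let $A\in\mathbb R^{m\times n}$ have independent $N(0,1/n)$ entries. Following Todd [21], consider
$$\min\{e^Tx:\ Ax=Ae,\ x\ge0\}.\tag{2}$$
This is (1) with diagonal data. With $L=\ker A$, a positive pair $z=(x,s)$ is feasible exactly when $x-e\in L$ and $s-e\in L^\perp$. Orthogonality then gives
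$$e^T(x+s)=n+x^Ts.\tag{3}$$
We start at $z^0=(e,e)$, which is on the central path, and we write $z_j=(x_j,s_j)$. For each $w>0$ there is a unique strictly feasible pair $z(w)$ with $xs=w$; see [12].

**The explicit problem.** For odd $n$, with $i$ ranging over $1,\dots,(n-1)/2$, consider
$$\min\Big\{\sum_iX_{2i,2i}:\ X_{2i-1,2i-1}=1\ \ \forall i,\quad X_{nn}=\frac2{\sqrt{n-1}}\sum_iX_{2i-1,2i},\quad X\succeq0\Big\}.\tag{4}$$
For real $\xi,v$ and $u=\xi/\sqrt{n-1}$, the matrices
$$X=\bigoplus_i\begin{pmatrix}1&u\\u&v\end{pmatrix}\oplus(\xi),\qquad S=\bigoplus_i\begin{pmatrix}v&-u\\-u&1\end{pmatrix}\oplus(\xi)\tag{5}$$
satisfy the primal and dual equations. Moreover,
$$XS=\lambda_1I_{n-1}\oplus(\lambda_0),\qquad \lambda_0=\xi^2,\qquad \lambda_1=v-\frac{\xi^2}{n-1}.$$
The pair is strictly feasible when $\xi>0$ and $\lambda_1>0$.

## 3. The Mehrotra-type predictor-corrector algorithm

Fix $\tau\in(0,\frac14]$ and $\beta\in(0,\frac12]$. The Ai–Zhang neighborhood is
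$$\mathcal N(\tau,\beta)=\big\{(X,S)\in\mathcal F^0:\ \|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_F\le\beta\tau\mu\big\}.\tag{6}$$
Put $R=\tau\mu I-PXSP^{-1}$. The predictor $\Delta^a=(\Delta X^a,\Delta S^a)$ and the corrector $\Delta^c=(\Delta X^c,\Delta S^c)$ preserve the linear constraints and satisfy
$$H_P(X\Delta S^a+\Delta X^aS)=R^-+\sqrt nR^+,\qquad H_P(X\Delta S^c+\Delta X^cS)=-H_P(\Delta X^a\Delta S^a).\tag{7}$$
The search arc is
$$(X(\alpha),S(\alpha))=(X,S)+\alpha\Delta^a+2g(\alpha)\Delta^c,\qquad g(\alpha)=1-\sqrt{1-\alpha^2}.\tag{8}$$
We often write $g$ for $g(\alpha)$. Note that $2g=\alpha^2+g^2$ and $g\le\alpha^2$.

**The algorithm of [19]**

- **Input:** A point of $\mathcal N(\tau,\beta)$. Set $k=0$.
- **Step 1:** Solve (7) at the current point.
- **Step 2:** Find the largest $\alpha_k\le1$ such that (8) lies in $\mathcal N(\tau,\beta)$ for all $\alpha\in[0,\alpha_k]$.
- **Step 3:** Move to $(X(\alpha_k),S(\alpha_k))$, increase $k$ by one, and return to Step 1.

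We denote by $N(\varepsilon)$ the first $k$ with $\mu_k\le\varepsilon\mu_0$. Taking traces in (7) gives $\mu(\alpha)=\mu-\alpha\big[(1-\tau)\mu-\frac{\sqrt n-1}{n}\mathbf{Tr}R^+\big]$. As in [19, Lemma 4.5], it follows that
$$[1-\alpha(1-\tau)]\mu\le\mu(\alpha)\le[1-\alpha(1-\tau-\beta\tau)]\mu.\tag{9}$$
In $\mathcal N(\tau,\beta)$ the eigenvalues of $XS$ are at least $(1-\beta)\tau\mu$. Hence the arc cannot reach the boundary of the cone before the inequality in (6) fails. In particular, *if $\alpha_k<1$, the next iterate satisfies (6) with equality.*

**The iteration on (2).** All matrices remain diagonal, and the three directions coincide. For any positive $z$ and any $r\in\mathbb R^n$, let $\Phi_zr$ be the unique $(u,v)\in L\times L^\perp$ with $su+xv=r$. Put
$$w=xs,\qquad q=(\tau\mu e-w)^+,\qquad r=\tau\mu e-w+(\sqrt n-1)q.$$
The inequality in (6) reads $\|q\|\le\beta\tau\mu$, and
$$\Delta^a=\Phi_zr,\qquad\Delta^c=-\Phi_z(\Delta x^a\Delta s^a),\qquad w(\alpha)=w+\alpha r+E(\alpha),\tag{10}$$
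where
$$E(\alpha)=-g^2\Delta x^a\Delta s^a+2\alpha g(\Delta x^a\Delta s^c+\Delta x^c\Delta s^a)+4g^2\Delta x^c\Delta s^c.\tag{11}$$

**The iteration on (4).** For a direction $(\Delta\xi,\Delta v)$ within the family (5),
$$X\Delta S+\Delta XS=\Big(\Delta v-\frac{2\xi\Delta\xi}{n-1}\Big)I_{n-1}\oplus(2\xi\Delta\xi),\qquad \Delta X\Delta S=\Big(-\frac{(\Delta\xi)^2}{n-1}\Big)I_{n-1}\oplus\big((\Delta\xi)^2\big).$$
These matrices commute with the block diagonal matrix $P$, so $H_P$ fixes them. Both systems in (7) are therefore solved within the family, and the three directions again coincide.

Put $r_i=(\tau\mu-\lambda_i)^-+\sqrt n(\tau\mu-\lambda_i)^+$ and $b=r_0/\lambda_0$. Then $\Delta\xi^a=\xi b/2$, $\Delta\xi^c=-\xi b^2/8$, and $\Delta v^c=0$. Consequently
$$\xi(\alpha)=\xi\Big(1+\frac{\alpha b}2-\frac{gb^2}4\Big),\tag{13}$$
$$\lambda_0(\alpha)=\lambda_0+\alpha r_0+E_0,\quad \lambda_1(\alpha)=\lambda_1+\alpha r_1-\frac{E_0}{n-1},\quad E_0=\lambda_0\Big(\frac{g^2b^4}{16}-\frac{\alpha gb^3}4-\frac{g^2b^2}4\Big).\tag{14}$$

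## 4. Complexity analysis

### 4.1. Technical results

This subsection concerns problem (2). Fix $\gamma\in(0,1)$ and define the closed convex sets
$$\mathcal W=\{w:\ w\ge\gamma e,\ e^Tw\le n\},\qquad \mathcal D=\{(x,s)>0:\ xs\ge\gamma e,\ e^T(x+s)\le3n\}.$$
By (3), $w\in\mathcal W$ implies $z(w)\in\mathcal D$.

**Lemma 4.1** *There is $\delta_0=\delta_0(\theta)>0$ such that the following event $\Omega$ holds w.h.p.: $\|A\|\le3$, and for all $|T|\le\delta_0n$ and all $u,y$,*
$$\|A_Tu\|\ge c\|u\|,\qquad\|(A_{T^c})^Ty\|\ge c\|y\|.$$
*On $\Omega$, for all such $T$,*
$$\|v\|\le C\|v_{T^c}\|\qquad(v\in L\cup L^\perp).\tag{15}$$
*The same inequality holds for the kernel and the row space of each $A_{-j}$ when $|T|\le\delta_0n-1$.*

**Proof** For $n_1\ge n_2$, the singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2\exp(-t^2/2)$ [6, Theorem II.13]. Take $t=\theta\sqrt n/8$. There are at most $\exp(\delta_0n\log(3/\delta_0))$ sets $T$, so a union bound proves the first claim for small $\delta_0$.

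If $v\in L$, then $c\|v_T\|\le\|A_Tv_T\|=\|A_{T^c}v_{T^c}\|\le3\|v_{T^c}\|$. If $v=A^Ty$, then $\|v\|\le3\|y\|\le C\|v_{T^c}\|$. For $A_{-j}$, use the set $T\cup\{j\}$. □

For positive $z$ and $r\in\mathbb R^n$, define
$$d=\frac xs,\quad M_j=\sum_{i\ne j}d_ia_ia_i^T,\quad f_j=\sum_{i\ne j}\frac{r_i}{s_i}a_i,\quad h_j=a_j^TM_j^{-1}a_j,\quad\sigma_j=s_j+h_jx_j.$$
Let $(u,v)=\Phi_zr$ with $v=A^Ty$. Substituting $u_i=r_i/s_i-d_iv_i$ for $i\ne j$ in $Au=0$ gives
$$y=M_j^{-1}(f_j+u_ja_j),\qquad v_j=a_j^TM_j^{-1}f_j+h_ju_j,\qquad u_j=\frac{r_j-x_ja_j^TM_j^{-1}f_j}{\sigma_j}.\tag{16}$$
In particular,
$$(\Phi_ze_j)_j=\frac{(1,h_j)}{\sigma_j},\qquad(\Phi_ze_j)_i=\frac{a_i^TM_j^{-1}a_j}{\sigma_j}\,(-d_i,1)\quad(i\ne j).\tag{17}$$

**Lemma 4.2** *On $\Omega$, for all $z\in\mathcal D$, all $r$, and all $j$,*
$$\|\Phi_zr\|\le C\|r\|,\qquad\|M_j^{-1}f_j\|\le C\|r\|,\qquad\|M_j^{-1}\|\le C,\qquad c\le h_j\le C,\qquad\sigma_j\ge c.$$

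**Proof** The set $T=\{i:x_i+s_i>6/\delta_0\}$ has at most $\delta_0n/2$ elements, and $c\le d_i\le C$ off $T$. Also $x_i+s_i\ge2\sqrt\gamma$ for every $i$.

Let $(u,v)=\Phi_zr$, $\pi=s/(x+s)$, $\rho=r/(x+s)$, and $f=u-v$. Then $u=\rho+(e-\pi)f$ and $v=\rho-\pi f$. From $u^Tv=0$ we obtain
$$c\|f_{T^c}\|^2\le\sum_i\pi_i(1-\pi_i)f_i^2\le\|\rho\|^2+\|\rho\|\|f\|.$$
By (15),
$$\|f\|^2=\|u\|^2+\|v\|^2\le C\big(\|u_{T^c}\|^2+\|v_{T^c}\|^2\big)\le C\big(\|\rho\|^2+\|\rho\|\|f\|\big).$$
Thus $\|\Phi_zr\|=\|f\|\le C\|\rho\|\le C\|r\|$. The same argument applies to the Newton system of $A_{-j}$, whose dual part is $A_{-j}^TM_j^{-1}f_j$. This proves the second bound.

Let $G$ be the complement of $T\cup\{j\}$. Then $M_j\succeq cA_GA_G^T\succeq cI$, which also gives $h_j\le C$. Finally, the vector with entries $u_i=d_ia_i^TM_j^{-1}a_j$ for $i\ne j$ and $u_j=-1$ lies in $L$. Hence
$$h_j=\sum_{i\ne j}u_i^2/d_i\ge c\|u_G\|^2\ge c\|u\|^2\ge c,$$
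and so $\sigma_j\ge c$. □

We next quantify what it means for a vector to depend only weakly on each column of $A$. A *proxy* is a family $\mathbf v=(v^{(1)},\dots,v^{(n)})$ of random vectors in which $v^{(j)}$ is a function of $A_{-j}$. It defines the random convex set
$$B_K(\mathbf v)=\{v:\ \|v\|_\infty\le K,\ \ \|v-v^{(j)}\|\le K\text{ for all }j\}.$$
A deterministic vector serves as its own proxy. Linear combinations with deterministic coefficients inherit proxies by the triangle inequality.

There is also a *product rule*: if $u\in B_K(\mathbf u)$ and $v\in B_K(\mathbf v)$, then $uv\in B_{2K^2}(\mathbf u\mathbf v)$. Here $\mathbf u\mathbf v$ is formed after clipping all entries of both proxies to $[-K,K]$.

If $p$ is a function of $A_{-j}$, the Gaussian tail bound gives, w.h.p.,
$$|a_j^Tp|\le\ell\|p\|/\sqrt n.\tag{18}$$
The probability bounds in the next two lemmas are uniform in $K$ and in the given proxies.

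**Lemma 4.3** *Let $K\ge\ell$, and let $\mathbf z,\mathbf r$ be proxies. There are a proxy $\mathbf u$ and $K'=K^{O(1)}$ such that w.h.p., for all $z\in\mathcal D\cap B_K(\mathbf z)$ and all $r\in B_K(\mathbf r)$,*
$$\Phi_zr\in B_{K'}(\mathbf u),\qquad\|(\Phi_ze_j)_i\|\le K'/\sqrt n\quad(i\ne j).$$

**Proof** Fix $j$. Let $z'$ and $r'$ be the projections of $z^{(j)}$ and $r^{(j)}$ onto $\mathcal D\cap[0,K]^{2n}$ and $[-K,K]^n$. Then $\|z-z'\|\le K$ and $\|r-r'\|\le K$. All entries of $z$ and $z'$ lie in $[\gamma/K,K]$. Write $M,f$ for $M_j,f_j$, and use primes for the quantities built from $(z',r')$. We have
$$\|d-d'\|+\|f-f'\|\le K^{O(1)},\qquad\|f'\|\le K^{O(1)}\sqrt n.$$

Since $M'$ and $f'$ are functions of $A_{-j}$, (18) and Lemma 4.2 give, w.h.p. and for all $j$,
$$\max_{i\ne j}|a_i^TM'^{-1}a_j|\le C\ell/\sqrt n,\qquad|a_j^TM'^{-1}f'|\le C\ell K.$$
This event does not depend on $z$ or $r$. On it, the vector
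$$(M^{-1}-M'^{-1})a_j=M^{-1}\sum_{i\ne j}(d_i'-d_i)\,(a_i^TM'^{-1}a_j)\,a_i$$
has norm at most $C\|d-d'\|\ell/\sqrt n\le K^{O(1)}/\sqrt n$. Therefore $|a_i^TM^{-1}a_j|\le K^{O(1)}/\sqrt n$ for $i\ne j$, and (17) proves the second assertion.

Each term on the right of
$$a_j^TM^{-1}f=a_j^TM'^{-1}f'+f'^T(M^{-1}-M'^{-1})a_j+a_j^TM^{-1}(f-f')$$
is at most $K^{O(1)}$ in absolute value. By (16), applied for every $j$, the pair $(u,v)=\Phi_zr$ has entries of size at most $K^{O(1)}$. Lemma 4.2 now yields
$$\|\Phi_zr-\Phi_{z'}r'\|=\big\|\Phi_{z'}\big(r-r'+(s'-s)u+(x'-x)v\big)\big\|\le K^{O(1)}.$$

Define the $j$th member of $\mathbf u$ to have the pair $(0,0)$ at index $j$ and, at $i\ne j$, the pair
$$\big(r_i'/s_i'-d_i'a_i^TM'^{-1}f',\ \ a_i^TM'^{-1}f'\big).$$
It is a function of $A_{-j}$. By (16), it is obtained from $\Phi_{z'}r'$ by deleting the $j$th pair and dropping the term $u_j'M'^{-1}a_j$ from $y'$. Both changes have norm at most $K^{O(1)}$, which proves the first assertion. □

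**Lemma 4.4** *Let $K\ge\ell$, and let $\mathbf w$ be a proxy. There are a proxy $\mathbf z$ and $K'=K^{O(1)}$ such that w.h.p. $z(w)\in B_{K'}(\mathbf z)$ for all $w\in\mathcal W\cap B_K(\mathbf w)$.*

**Proof** Fix $j$, and let $w'$ be the projection of $w^{(j)}$ onto $\mathcal W$. Consider (2) with $A_{-j}$ in place of $A$. Let $(x_i',s_i')_{i\ne j}$ be its strictly feasible pair with products $w_i'$, and write $s_i'=1+a_i^Ty'$. Set $z_j'=(1,1)$. Then $z'$ is a function of $A_{-j}$, and $z'\in\mathcal D$ by (3).

All but $\delta_0n/2$ entries of $s'$ are at most $C$, so $\|y'\|\le C\sqrt n$ on $\Omega$. By (18), w.h.p. $|a_j^Ty'|\le C\ell$ for all $j$.

Let $z=z(w)$, $s=e+A^Ty$, and $\bar z=(z+z')/2\in\mathcal D$. Then
$$\bar s_i(x_i-x_i')+\bar x_ia_i^T(y-y')=w_i-w_i'\quad(i\ne j),\qquad\sum_{i\ne j}(x_i-x_i')a_i=-(x_j-1)a_j.$$
With $\bar M_j$ and $\bar h_j$ evaluated at $\bar z$, these equations give
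$$y-y'=(x_j-1)\bar M_j^{-1}a_j+\bar M_j^{-1}\sum_{i\ne j}\frac{w_i-w_i'}{\bar s_i}a_i.\tag{19}$$
The last term has norm at most $CK$ by Lemma 4.2. Multiplying by $a_j^T$, we obtain $|s_j-\bar h_jx_j|\le CK$. Hence
$$(s_j+\bar h_jx_j)^2=(s_j-\bar h_jx_j)^2+4\bar h_jw_j\le CK^2.$$
Since $j$ is arbitrary, $\|z\|_\infty\le CK$. Now (19) gives $\|s-s'\|\le CK$.

The entries of $s$ lie in $[K^{-2},K^2]$. Let $s^{(j)}$ be $s'$ clipped to this interval, and put $x^{(j)}=w'/s^{(j)}$. Then $\|s-s^{(j)}\|\le CK$, and
$$x-x^{(j)}=w\Big(\frac es-\frac e{s^{(j)}}\Big)+\frac{w-w'}{s^{(j)}}$$
has norm at most $K^{O(1)}$. □

### 4.2. Upper bounds on the step size

We begin with the explicit problem, where the return of the arc is exact.

**Lemma 4.5** *At a strictly feasible point (5) with $\lambda_0=(1-\beta)\tau\mu$, the step size of the algorithm is*
$$\alpha_*=\frac{4(1-\beta)+o(1)}{\beta\sqrt n}.$$
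*It does not depend on $\mu$, and the next iterate again satisfies $\lambda_0=(1-\beta)\tau\mu$.*

**Proof** Here $\lambda_1>\mu$, so $b=\sqrt n\beta/(1-\beta)$ and $\mu(\alpha)=(1-\chi\alpha)\mu$, where $\chi=1-\tau-(\sqrt n-1)\beta\tau/n$. Put $t=\alpha b$. By (13),
$$\rho(t):=\frac{\lambda_0(\alpha)}{(1-\beta)\tau\mu(\alpha)}=\frac{\big(1+t/2-b^2g(t/b)/4\big)^2}{1-\chi t/b}.$$
This function does not depend on $\mu$. As $n\to\infty$, $\xi(\alpha)/\xi\to\psi$ and $\rho\to\psi^2$ in $C^1[0,5]$.

On $[0,5]$ we have $\frac38\le\psi\le\frac32$. Hence $\xi(\alpha)>0$ and $\lambda_0(\alpha)<\mu(\alpha)<\lambda_1(\alpha)$ there. The point on the arc therefore lies in $\mathcal N(\tau,\beta)$ exactly when $\rho(t)\ge1$.

The function $\psi^2-1$ has simple zeros at $0$ and $4$, is positive between them, and is negative on $(4,5]$. Since $\rho(0)=1$, the step ends at $t=4+o(1)$, where $\rho(t)=1$. □

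The next lemma is deterministic. It shows that the same obstruction appears in (2) when few products are too small and the coordinates are weakly coupled.

**Lemma 4.6** *Assume $\Omega$, and let $\ell\le K\le\ell^{O(1)}$. Let $z$ be strictly feasible with $w\in\mathcal W$ and $\|q\|=\beta\tau\mu$. Suppose that $q$ has at most $K$ nonzero entries and that*
$$\|z\|_\infty\le K,\qquad\|\Phi_z(\tau\mu e-w)\|_\infty\le K,\qquad\|(\Phi_ze_j)_i\|\le K/\sqrt n\quad(i\ne j).$$
*Then the step size $\bar\alpha$ at $z$ is at most $K^3/\sqrt n$. For $0\le\alpha\le\bar\alpha$, we also have*

1. *$x_j(\alpha)+s_j(\alpha)\le C(x_j+s_j)$ for all $j$;*
2. *$|E_j(\alpha)|\le K^{21}/n$ whenever $q_j=0$.*

**Proof** We have $\|q\|\le1$ and $\|q\|_1\le\sqrt K$. By (10) and (17),
$$\Delta_j^a=\frac{\sqrt n\,q_j}{\sigma_j}(1,h_j)+O(K^2).\tag{20}$$
Thus $\Delta x_j^a\Delta s_j^a=nh_jq_j^2/\sigma_j^2+O(K^2\sqrt n\,q_j+K^4)$. The main terms form a vector of $1$-norm $O(n)$. The error terms form a vector of Euclidean norm $O(K^4\sqrt n)$. Apply (17) and the off-diagonal bound to the first vector, and Lemma 4.2 to the second. This gives
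$$\Delta_j^c=-\frac{nh_jq_j^2}{\sigma_j^3}(1,h_j)+O(K^4\sqrt n).\tag{21}$$
Since $2g=\alpha^2+O(\alpha^4)$, it follows for $\alpha\le K^3/\sqrt n$ that
$$z_j(\alpha)=z_j+\frac{\sigma_j}{h_j}(t_j-t_j^2)(1,h_j)+O\Big(\frac{K^{10}}{\sqrt n}\Big),\qquad t_j=\frac{\alpha\sqrt n\,h_jq_j}{\sigma_j^2}.\tag{22}$$

Some index has $q_j\ge c/\sqrt K$. For this index, $t_j=2$ at a value $\alpha\le CK^{5/2}/\sqrt n\le K^3/\sqrt n$. Because $\sigma_j/h_j\ge\max\{x_j,c\}$, (22) gives $x_j(\alpha)<0$ at that value. This bounds $\bar\alpha$.

Assertion 1 follows from (22) and $t-t^2\le\frac14$. If $q_j=0$, then (11), (20), and (21) give $E_j(\alpha)=O(K^{20}/n)$, which proves assertion 2. □

We now show that the first step from the central path leaves few products near or below $\tau\mu$.

**Lemma 4.7** *Start the algorithm on (2) at $(e,e)$, and put*
$$\delta=\ell^{-7},\qquad J=\{i:\ w_i^1\le\tau\mu_1+\delta\}.$$
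*W.h.p. the first directions satisfy $\|\Delta^a\|_\infty\le C\ell$ and $\|\Delta^c\|_\infty\le C\ell^2$, and*
$$c/\ell\le\alpha_0\le C\ell^{-1/4},\qquad|J|\le\ell^{15}.$$

**Proof** Let $\Pi$ be the orthogonal projector onto $L$. At $(e,e)$,
$$\Delta^a=-(1-\tau)(\Pi e,\ e-\Pi e),\qquad\Delta^c=(\Pi f,\ f-\Pi f),\qquad f=(1-\tau)^2(\Pi e)(\Pi e-e).$$

*The law of the directions.* We use a standard consequence of rotation invariance, as in [17]. The projection of a fixed vector $p\ne0$ onto a uniformly random $k$-dimensional subspace of $\mathbb R^N$ is
$$\pi p+\sqrt{\pi(1-\pi)}\,\|p\|\,\omega.$$
Here $\pi$ has the law $\mathrm{Beta}(\frac k2,\frac{N-k}2)$, and $\omega$ is independent of $\pi$ and uniform on the unit sphere of $p^\perp$. Given the projection, the rest of the subspace is uniform of dimension $k-1$ in the orthogonal complement of $p$ and its projection. In both applications below, $c\le\pi\le1-c$ w.h.p. We represent each $\omega$ as the normalized projection of a standard Gaussian vector.

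First take $p=e$, with beta variable $\pi_1$ and Gaussian vector $\zeta$. Then $\Pi e=b_0e+b_1\zeta$, where w.h.p. $|b_0|\le C$, $c\le b_1\le C$, and $\|\zeta\|_\infty\le\ell$. By Hoeffding's inequality, after truncation at $\ell$, the Gram matrix of $e,\zeta,\zeta^2-e$ is w.h.p. $n(\mathrm{Diag}(1,1,2)+o(1))$. Consequently
$$\|v\|_\infty\le C\ell^2\|v\|/\sqrt n\qquad\text{for all }v\in W:=\mathrm{span}(e,\zeta,\zeta^2).\tag{23}$$
The vector $f$ lies in $W$, and its coefficient of $\zeta^2$ is $(1-\tau)^2b_1^2$. Its component $f_\perp$ orthogonal to $e$ and $\zeta$ therefore satisfies $c\sqrt n\le\|f_\perp\|\le\|f\|\le C\sqrt n$.

Next take $p=f_\perp$ in $\{e,\zeta\}^\perp$, with beta variable $\pi_2$. Put $\mathcal G=\sigma(\pi_1,\zeta,\pi_2)$. The restriction of $\Pi$ to $\mathrm{span}(e,\zeta)$ is determined by $\Pi e$. Hence
$$\Pi f=f_0+\kappa\sqrt n\,\frac{\eta-\Pi_W\eta}{\|\eta-\Pi_W\eta\|}.$$
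In this formula $f_0\in W$ and $\kappa$ are $\mathcal G$-measurable, $\Pi_W$ projects onto $W$, and $\eta$ is a standard Gaussian vector independent of $\mathcal G$. W.h.p. $\|f_0\|\le C\sqrt n$ and $c\le\kappa\le C$. We condition on $\mathcal G$ and assume all these bounds.

W.h.p. $\|\Pi_W\eta\|\le\ell$, $\|\eta\|_\infty\le\ell$, and $\|\eta\|=\sqrt n+O(\ell)$. By (23),
$$(\Pi f)_i=(f_0)_i+\kappa\eta_i+O(\ell^3/\sqrt n).$$
This proves the bounds on the directions. With $k_\alpha=2g(\alpha)\kappa$, it also gives
$$x_i(\alpha)=\hat x_i(\alpha)+k_\alpha\eta_i+O(\ell^3/\sqrt n),\qquad s_i(\alpha)=\hat s_i(\alpha)-k_\alpha\eta_i+O(\ell^3/\sqrt n),\tag{24}$$
where $\hat x(\alpha)=e+\alpha\Delta x^a+2gf_0$ and $\hat s(\alpha)=e+\alpha\Delta s^a+2g(f-f_0)$ are $\mathcal G$-measurable.

*The step size.* For $\alpha\le c/\ell$, all entries of $z(\alpha)$ lie in $[0.9,1.1]$. Hence $\alpha_0\ge c/\ell$.

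Since $\|\Delta x^a\|+\|f_0\|\le C\sqrt n$, there is a $\mathcal G$-measurable set of at least $n/2$ indices on which $\hat x_i(\alpha)\le C$ for all $\alpha$. We have $\Pr(\eta_i\le-\sqrt\ell)\ge n^{-2/3}$, so w.h.p. one of these indices has $\eta_i\le-\sqrt\ell$. For that index $x_i(\alpha)\le C-c\alpha^2\sqrt\ell$. Therefore $\alpha_0\le C\ell^{-1/4}$.

*The size of $J$.* Fix a multiple $\alpha$ of $1/n$ in $[c/\ell,\frac12]$. Put $\nu=\tau(1-(1-\tau)\alpha)$ and
$$F_i(t)=(\hat x_i(\alpha)+k_\alpha t)(\hat s_i(\alpha)-k_\alpha t).$$
This quadratic has leading coefficient $-k_\alpha^2$, and $k_\alpha\ge c\ell^{-2}$. Thus
$$\min\{F_i(t-1/\ell),F_i(t+1/\ell)\}\le F_i(t)-k_\alpha^2/\ell^2\le F_i(t)-4\delta.$$
On $|t|\le\ell$, a shift by $1/\ell$ changes the Gaussian density by a bounded factor. It follows that
$$\Pr\big(F_i(\eta_i)\le\nu+2\delta\big)\le C\Pr\big(F_i(\eta_i)\le\nu-2\delta\big)+1/n.$$

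Let $N_\pm$ count the indices with $F_i(\eta_i)\le\nu\pm2\delta$. Each is a sum of independent indicators, and $\mathbb EN_+\le C\,\mathbb EN_-+1$. Chernoff's bounds give $N_+\le2\mathbb EN_++\ell^2$ and $\mathbb EN_-\le2N_-+\ell^2$ w.h.p. Hence, simultaneously for all the grid values $\alpha$,
$$N_+\le C(N_-+\ell^2).$$

Choose the grid value in $[\alpha_0,\alpha_0+1/n)$. By (24), $w_i^1-\tau\mu_1=F_i(\eta_i)-\nu+o(\delta)$ uniformly in $i$. So $|J|\le N_+$. Every index counted by $N_-$ has $q_i^1\ge\delta$, and $\|q^1\|\le1$. Therefore $N_-\le\delta^{-2}$ and $|J|\le C\ell^{14}\le\ell^{15}$. □

### 4.3. Iteration bounds

**Theorem 4.8** *Fix $\tau\in(0,\frac14]$ and $\beta\in(0,\frac12]$, and let $n$ be odd and sufficiently large. Start the algorithm on (4) at a strictly feasible point (5) with $\lambda_0=(1-\beta)\tau\mu$. For the NT and HKM directions and all $\varepsilon\in(0,1)$,*
$$N(\varepsilon)=\big\lceil\kappa_n\sqrt n\log\varepsilon^{-1}\big\rceil,\qquad\text{where}\quad\lim_{n\to\infty}\kappa_n=\frac{\beta}{4(1-\beta)(1-\tau)}.$$

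**Proof** By Lemma 4.5, $\mu_k=(1-\chi\alpha_*)^k\mu_0$, and $\chi\to1-\tau$. Take $\kappa_n=-1/(\sqrt n\log(1-\chi\alpha_*))$. □

The following theorem is our main result.

**Theorem 4.9** *There is an absolute constant $p$ with the following property. Fix $\theta\in(0,\frac12)$, $\tau\in(0,\frac14]$, and $\beta\in(0,\frac12]$. Let $n$ be sufficiently large and $\theta n\le m\le(1-\theta)n$. Start the algorithm on the Gaussian problem (2) at $(e,e)$, with the NT or an HKM direction. With probability at least $1-\exp(-c\log^2n)$,*
$$\alpha_k\le\frac{(\log n)^p}{\sqrt n}\quad\text{and}\quad\mu_k\ge1-\frac C{(\log n)^{1/4}}\qquad\text{for }1\le k\le\frac{\sqrt n}{(\log n)^{p+1}}.$$
*In particular, $N(\frac12)>\sqrt n/(\log n)^{p+1}$.*

**Proof** Take $\gamma=(1-\beta)\tau/2$, and assume $\Omega$ and the conclusions of Lemma 4.7. We first fix all parameters and random events. The rest is a deterministic induction.

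*Parameters.* Lemma 4.3 and the product rule give proxies, with radius $\ell^{O(1)}$, for the two directions at $(e,e)$ and for their products. Let $w^0(\alpha)$ be the vector of products along the first arc. For each triple $(\alpha,a,b)$ of multiples of $1/n$ in $[0,1]$, we obtain a proxy for $aw^0(\alpha)+be$. Call these $(n+1)^3$ proxies the *grid proxies*.

Rounding $(\alpha_0,a,b)$ to the grid changes $aw^1+be$ by $O(\ell^4/\sqrt n)$ in norm. Hence there is $K_0=\ell^{O(1)}$, with $K_0\ge\ell^{15}$, such that w.h.p. every vector $aw^1+be$ with $a,b\in[0,1]$ lies in $B_{K_0}(\mathbf w)$ for some grid proxy $\mathbf w$.

We now choose $K_0\le K_1\le\dots\le K_5$, all of size $\ell^{O(1)}$. The following statements hold w.h.p. for all grid proxies $\mathbf w$ at once.

- By Lemma 4.4, $\|z(w)\|_\infty\le K_1$ for $w\in\mathcal W\cap B_{K_0}(\mathbf w)$.
- Put $K_2=\ell K_1^2$ and $K_3=K_0+1+\ell^8(K_2+1)$. By Lemma 4.4, there is a proxy $\mathbf z$ with $z(w)\in B_{K_4}(\mathbf z)$ for $w\in\mathcal W\cap B_{K_3}(\mathbf w)$.
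- By Lemma 4.3, for $z\in\mathcal D\cap B_{K_4}(\mathbf z)$ and $w\in B_{K_3}(\mathbf w)$,
$$\|\Phi_ze\|_\infty+\|\Phi_zw\|_\infty\le K_5,\qquad\|(\Phi_ze_j)_i\|\le K_5/\sqrt n\quad(i\ne j).\tag{25}$$

Choose $p$ with $\Lambda:=\ell^p\ge K_5^{21}$.

*The induction hypothesis.* Define reference vectors by
$$\tilde w^1=w^1,\qquad\tilde w^{k+1}=(1-\alpha_k)\tilde w^k+\alpha_k\tau\mu_ke.$$
Consider the statements

- (i) $\|q^k\|=\beta\tau\mu_k$, and $\alpha_i\le\Lambda/\sqrt n$ for $1\le i<k$;
- (ii) $|w_j^k-\tilde w_j^k|\le(k-1)\Lambda/n$ for $j\notin J$;
- (iii) $w_j^k\le K_2+(k-1)\Lambda/n$ for $j\in J$.

They hold for $k=1$, since $\alpha_0<1$. Assume them for some $k\le\sqrt n/(\ell\Lambda)$. We prove them for $k+1$.

*Only indices in $J$ can have $q^k_j>0$.* By (i), $\sum_{1\le i<k}\alpha_i\le1/\ell$. So (9) gives
$$1\ge\mu_k\ge(1-\alpha_0)(1-1/\ell)\ge1-C\ell^{-1/4}.\tag{26}$$
Hence $w^k,\tilde w^k\in\mathcal W$. Since $\mu_i$ is nonincreasing, for $j\notin J$ we have
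$$\tilde w_j^k-\tau\mu_k\ge(w_j^1-\tau\mu_1)\prod_{1\le i<k}(1-\alpha_i)\ge\delta/2.$$
The error in (ii) is at most $1/\sqrt n<\delta/2$. Thus $q_j^k=0$ for $j\notin J$.

*The next step is short.* The vector $\tilde w^k$ has the form $aw^1+be$ with $a,b\in[0,1]$. It therefore lies in $B_{K_0}(\mathbf w)$ for some grid proxy. By (ii) and (iii),
$$\|(w^k-\tilde w^k)_{J^c}\|\le1,\qquad\|(w^k-\tilde w^k)_J\|_\infty\le K_2+1.\tag{27}$$
So $w^k\in B_{K_3}(\mathbf w)$. Both $z^k$ and $\tilde z=z(\tilde w^k)$ then lie in the convex set $\mathcal D\cap B_{K_4}(\mathbf z)$.

By (25), Lemma 4.6 applies at $z^k$ with $K=K_5$. It gives $\alpha_k\le\Lambda/\sqrt n<1$, which proves (i) for $k+1$. It also gives
$$\big|w_j^{k+1}-(1-\alpha_k)w_j^k-\alpha_k\tau\mu_k\big|\le\Lambda/n\qquad\text{if }q_j^k=0.$$
This proves (ii), and it proves (iii) for the indices with $q_j^k=0$.

*The remaining indices.* Let $q_j^k>0$. We need a bound on $z_j^k$ in terms of $K_1$ alone. With $\bar z=(z^k+\tilde z)/2$, we have the exact identity
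$$z^k-\tilde z=\Phi_{\bar z}(w^k-\tilde w^k),$$
and (25) holds at $\bar z$. Split $w^k-\tilde w^k$ into three parts and estimate their contributions to the $j$th pair.

- The entry $j$ has size at most $K_0$, because $w_j^k<1$. It contributes $O(K_0)$ by Lemma 4.2.
- The entries in $J\setminus\{j\}$ contribute at most $|J|(K_2+1)K_5/\sqrt n\le1$, by (25) and (27).
- The entries outside $J$ contribute $O(1)$, by (27) and Lemma 4.2.

Since $\|\tilde z\|_\infty\le K_1$, we obtain $x_j^k+s_j^k\le CK_1$. Assertion 1 of Lemma 4.6 now yields $w_j^{k+1}\le CK_1^2\le K_2$. This proves (iii) and completes the induction. The theorem follows from (i) and (26). □

**Remark 4.10** On $\Omega$, the data of (2) have norm $O(\sqrt n)$. A perturbation of the data of norm $c/\sqrt n$ keeps $y=0$ dual feasible. Primal feasibility is restored by changing $x=e$ by a vector of norm less than one. So Renegar's condition number, the norm of the data divided by their distance to infeasibility, is $O(n)$. In this sense the problems of Theorem 4.9 are well-conditioned.

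We finish with the two comparisons announced in the introduction.

**Proposition 4.11** *Modify the algorithm either by replacing the weight $\sqrt n$ in (7) with $1$, or by omitting the corrector from (8). On problem (4), from any point (5) in $\mathcal N(\tau,\beta)$, every step is then at least $\tau/2$. Hence $N(\varepsilon)=O(\log\varepsilon^{-1})$ for $\varepsilon\le\frac12$, uniformly in $n$.*

**Proof** Both variants preserve the family (5). They satisfy (9), the first two identities in (14), and $r_i\ge\tau\mu-\lambda_i$. Also $(1-\beta)\tau\mu\le\lambda_0\le n\mu$.

In the first variant $|b|\le1$, so $|E_0|\le\alpha^3\lambda_0$. In the second, $E_0=\alpha^2r_0^2/(4\lambda_0)$, which lies in $[0,\alpha^2n\mu/4]$. In either case, for $\alpha\le\tau/2$ and $i=0,1$,
$$\lambda_i(\alpha)\ge(1-\alpha-\alpha^2)\lambda_i+(\alpha\tau-\alpha^2)\mu.$$
Put $t_i=\min\{\lambda_i/\mu,\tau\}\le\frac14$. Since $t_i(1+\beta)\le\frac38$, (9) gives
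$$\lambda_i(\alpha)\ge\big[(1-\alpha)t_i+\tfrac38\alpha\tau\big]\mu\ge t_i\mu(\alpha).$$
Thus $(\tau-\lambda_i(\alpha)/\mu(\alpha))^+\le(\tau-\lambda_i/\mu)^+$, and the arc stays in $\mathcal N(\tau,\beta)$. The iteration bound follows from (9). □

**Proposition 4.12** *There is an absolute constant $p'$ with the following property. Replace each step $\alpha_k$ by $\min\{\alpha_k,\hat\alpha\}$, where $\hat\alpha=(\log n)^{-p'}$. In the setting of Theorem 4.9, for each fixed $\varepsilon\in(0,1)$ and sufficiently large $n$, w.h.p. $N(\varepsilon)\le\lceil2(\log n)^{p'}\log\varepsilon^{-1}\rceil$.*

**Proof** Take $\gamma=\varepsilon/2$ and put $\hat\mu_k=(1-(1-\tau)\hat\alpha)^k$. Let $k_*$ be the first index with $\hat\mu_k\le\varepsilon$, so that $k_*\hat\alpha^2=o(1)$. For $k\le k_*$ we construct proxies $\mathbf v_k$ such that
$$\mu_k=\hat\mu_k,\qquad w^k-\hat\mu_ke\in B_{k\hat\alpha^2}(\mathbf v_k),$$
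except with probability $k\exp(-c\ell^2)$. For $k=0$, take the zero proxy.

Assume the claim for some $k<k_*$. Then $q^k=0$ and $w^k\in\mathcal W\cap B_\ell(\hat\mu_ke+\mathbf v_k)$. Apply Lemma 4.4, then Lemma 4.3, the product rule, and Lemma 4.3 again. W.h.p. both directions have proxies with a radius $K=\ell^{O(1)}$ that does not depend on $k$ or $p'$. Choose $p'$ so that $18K^2\hat\alpha\le1$.

The absolute values of the coefficients in (11) sum to at most $9\alpha^3$. Hence $\|E(\alpha)\|_\infty\le\hat\alpha^2$ for $\alpha\le\hat\alpha$, and $E(\hat\alpha)$ has a proxy with radius $\hat\alpha^2$. By (10),
$$w(\alpha)-\mu(\alpha)e=(1-\alpha)(w^k-\mu_ke)+E(\alpha).$$
The entries of this vector are $o(1)$, so $w(\alpha)>\tau\mu(\alpha)e$ on $[0,\hat\alpha]$. The step $\hat\alpha$ is therefore taken, and the same identity gives the claim for $k+1$. Thus $N(\varepsilon)=k_*$ w.h.p. □

## 5. Concluding remarks

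We have shown that the $O(\sqrt n\log\varepsilon^{-1})$ bound of [19] for the NT direction is attained on a single SDO problem of each large odd order. For halving the gap, it is also attained up to logarithmic factors on almost every Gaussian LO problem (2) started on the central path. The weight $\sqrt n$ secures a step of order $1/\sqrt n$, but together with the corrector and the longest-step rule it can also prevent much longer steps.

The lower bounds depend on the step rule of [19]. They do not cover coarse backtracking, or methods that choose separate step sizes for the two parts of the residual, such as that of [2]. We have not optimized the logarithmic exponents. It remains open whether Theorem 4.9 has an analogue for SDO problems with dense Gaussian constraint matrices.

## References

[1] Adler I, Megiddo N. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. J ACM 1985; 32: 871-895.

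[2] Ai W, Zhang S. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J Optimiz 2005; 16: 400-417.

[3] Allamigeon X, Benchimol P, Gaubert S, Joswig M. Log-barrier interior point methods are not strongly polynomial. SIAM J Appl Algebra Geom 2018; 2: 140-178.

[4] Anstreicher KM, Ji J, Potra FA, Ye Y. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. Math Oper Res 1999; 24: 176-192.

[5] Cartis C. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. Appl Numer Math 2009; 59: 1110-1119.

[6] Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. Amsterdam: North-Holland, 2001, pp. 317-366.

[7] Deza A, Nematollahi E, Terlaky T. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math Program 2008; 113: 1-14.

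[8] Dunagan J, Spielman DA, Teng SH. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011, 2003.

[9] El Karoui N, Bean D, Bickel PJ, Lim C, Yu B. On robust regression with high-dimensional predictors. P Natl Acad Sci USA 2013; 110: 14557-14562.

[10] Helmberg C, Rendl F, Vanderbei RJ, Wolkowicz H. An interior-point method for semidefinite programming. SIAM J Optimiz 1996; 6: 342-361.

[11] Kashin BS. Diameters of some finite-dimensional sets and classes of smooth functions. Izv Akad Nauk SSSR Ser Mat 1977; 41: 334-351 (in Russian).

[12] Kojima M, Megiddo N, Noma T, Yoshise A. A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538. Berlin: Springer, 1991.

[13] Li Y, Terlaky T. A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$ iteration complexity. SIAM J Optimiz 2010; 20: 2853-2875.

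[14] Liu C, Liu H. A new second-order corrector interior-point algorithm for semidefinite programming. Math Method Oper Res 2012; 75: 165-183.

[15] Liu C, Liu H, Cong W. An $O(\sqrt nL)$ iteration primal-dual second-order corrector algorithm for linear programming. Optim Lett 2011; 5: 729-743.

[16] Mehrotra S. On the implementation of a primal-dual interior point method. SIAM J Optimiz 1992; 2: 575-601.

[17] Mizuno S, Todd MJ, Ye Y. On adaptive-step primal-dual interior-point algorithms for linear programming. Math Oper Res 1993; 18: 964-981.

[18] Monteiro RDC, Zhang Y. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. Math Program 1998; 81: 281-299.

[19] Pirhaji M, Zangiabadi M, Mansouri H. A Mehrotra predictor-corrector interior-point algorithm for semidefinite optimization. Turk J Math 2017; 41: 168-185.

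[20] Salahi M, Peng J, Terlaky T. On Mehrotra-type predictor-corrector algorithms. SIAM J Optimiz 2007; 18: 1377-1397.

[21] Todd MJ. Probabilistic models for linear programming. Math Oper Res 1991; 16: 671-693.

[22] Todd MJ, Ye Y. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann Oper Res 1996; 62: 233-252.

[23] Yamashita M, Yang Y. A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275, 2026.

[24] Ye Y. Toward probabilistic analysis of interior-point algorithms for linear programming. Math Oper Res 1994; 19: 38-52.
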